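# Every Analytic Set Is a Slice of the Gaussian Margins of a Hidden Variable DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian distributions that obey the nested Markov property of a hidden variable directed acyclic graph (DAG) form a smooth linear structural equation model. We ask which of them are actually margins of the DAG, when the hidden variables and the mechanisms are unrestricted. For finite observed state spaces the corresponding set is semialgebraic.

We show that for Gaussians it can be as complicated as its definition allows. A subset of $\mathbb R^d$ has the form $\{t: N(0,\Sigma(t))\text{ is a margin of }\mathcal G\}$, for some graph $\mathcal G$ and some polynomial matrix $\Sigma(t)$ with rational coefficients, if and only if it is effectively analytic ($\Sigma^1_1$). Every $\Sigma(t)$ can be taken positive definite and nested Markov. With one more real parameter, a single graph yields every analytic subset of $\mathbb R^d$. Hence there is a graph whose Gaussian margins do not form a Borel set, and a graph for which exact membership of a rational covariance matrix is $\Sigma^1_1$-complete. In contrast, for maximal arid graphs in which the endpoints of each bidirected edge form a reachable set, we describe the Gaussian margins completely by semidefinite constraints.

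## 1 INTRODUCTION

A basic problem in causal inference is to find all the restrictions that a hidden variable DAG places on the observed distribution. When the observed variables have finite state spaces, the form of the answer is known. The nested Markov property [21] supplies all the equality constraints [6]. The model is semialgebraic, so finitely many polynomial inequalities supply the rest [23]. Every distribution outside the model is refuted at some level of the inflation hierarchy [19]. Much less is known for continuous variables, and Evans [8, Section 5] points to the lack of an analogue of semialgebraicity as an obstacle.

Gaussian observed distributions are the natural first case, since they form a finite dimensional family. For an acyclic directed mixed graph (ADMG) $\mathcal G$, let $\mathcal M(\mathcal G)$ be the set of positive definite $\Sigma$ such that $N(0,\Sigma)$ is the margin of some DAG model with latent projection $\mathcal G$. The hidden variables need not be Gaussian, and the mechanisms need not be linear.

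Shpitser, Evans and Richardson [24] showed that the Gaussian nested Markov model of $\mathcal G$ is the linear structural equation model (SEM) of the *maximal arid projection* $\mathcal G^\dagger$. Thus

$$\mathcal M(\mathcal G)\subseteq\mathcal P_{\rm sem}(\mathcal G^\dagger),\tag{1}$$

and the right side is a smooth algebraic model. The discrete theory suggests that finitely many inequalities should cut out the left side. They do if $\mathcal G$ has no directed edges [13]. Margins of linear Gaussian DAGs, studied in [3, 9], are also semialgebraic.

We first confirm this expectation for maximal arid graphs in which the endpoints of each bidirected edge form a reachable set. Our main result is that it fails in general, and we determine exactly how far. Call $\{t\in\mathbb R^d:\Sigma(t)\in\mathcal M(\mathcal G)\}$ a *slice* of $\mathcal M(\mathcal G)$ when the entries of $\Sigma(t)$ are polynomials. *The slices defined with rational coefficients are precisely the effectively analytic sets.* All of them occur with every hidden variable having two children, and with $\Sigma(t)$ in the nested model for all $t$.

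For example, a causal graph can be compatible with $\Sigma(t)$ exactly when $t$ is rational, or exactly when $t$ is the index of a halting Turing machine. There is a graph for which $\mathcal M(\mathcal G)$ is not Borel. No countable collection of Borel constraints describes its model, and no sequence of tests is consistent for it, even when the data are known to be Gaussian. These statements concern exact membership in the model, not membership in its closure.

Results of a related kind are known for other problems. Semialgebraic universality goes back to Mnëv [17], and was developed for Gaussian conditional independence by Boege [1]. Discrete conditional independence implication is undecidable [14, 16], as is membership in certain sets of quantum correlations of fixed size [11]. Our problem is classical and has a fully specified observed law. Even for a fixed graph, it lies beyond the whole arithmetical hierarchy.

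The proof borrows several devices. We mask variables by modular addition, as in work on instrumental variables and densely connected vertices [20, 7]; see also [12]. We use observed correlations to certify what a vertex depends on, an idea found in Fritz [10], and our certificate is an equality case of the covariance decomposition in [13]. We also use tensorization of maximal correlation [25], von Staudt's encoding of arithmetic by incidences, and a normal form familiar from partially ordered quantifiers [4]. The central step forces hidden variables to be a *random rotation* of an observed Gaussian pair. The angle of the rotation stores a number that the observed distribution does not reveal.

Section 2 fixes notation, and Section 3 proves the positive result. Section 4 translates systems of functional dependences into graphs. Section 5 shows that such systems can do arithmetic on random real numbers. Section 6 proves the main theorem. Section 7 gives an example, and Section 8 discusses limitations.

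## 2 PRELIMINARIES

### 2.1 Graphs And Models

An ADMG $\mathcal G$ on a vertex set $V$ has directed and bidirected edges, and no directed cycles. Its *districts* are the connected components of its bidirected part. We write $\mathcal G_S$ for the subgraph induced on $S$.

A vertex $r\in S$ is *fixable* in $S$ if, in $\mathcal G_S$, it has no strict descendant in its own district. A set is *reachable* if it can be obtained from $V$ by removing fixable vertices one at a time. Every $S$ has a smallest reachable superset $\langle S\rangle$, which consists of ancestors of $S$ [24].

The graph $\mathcal G^\dagger$ has the edge $a\to b$ if $a\in\mathrm{pa}(\langle b\rangle)$. It has the edge $a\leftrightarrow b$ if it has no directed edge between $a$ and $b$, and $\mathcal G_{\langle\{a,b\}\rangle}$ has a single district. The *maximal arid graphs* are those with $\mathcal G=\mathcal G^\dagger$. In such a graph every singleton is reachable, and two vertices are joined by at most one edge.

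We identify a centered Gaussian distribution with its covariance matrix. The model $\mathcal P_{\rm sem}(\mathcal G)$ consists of the matrices

$$\Sigma=(I-B)^{-T}\Omega(I-B)^{-1},\tag{2}$$

where $B$ is supported on the directed edges, and $\Omega$ is positive definite with off-diagonal entries supported on the bidirected edges.

Let $\mathcal K$ be the set of maximal cliques of the bidirected part, including isolated vertices. A *realization* on $\mathcal G$ consists of independent variables $(U_\kappa:\kappa\in\mathcal K)$, with values in standard Borel spaces, and Borel equations

$$X_v=f_v\big(X_{\mathrm{pa}(v)},(U_\kappa:v\in\kappa)\big),\qquad v\in V.$$

The laws of $X_V$ obtained in this way are exactly the margins of DAG models with latent projection $\mathcal G$ [5, Section 3.2]. So $\Sigma\in\mathcal M(\mathcal G)$ if and only if $\Sigma$ is positive definite and $X_V\sim N(0,\Sigma)$ in some realization. If the bidirected part has no triangles or isolated vertices, there is one hidden variable for each bidirected edge.

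### 2.2 Functional Dependence

For random variables $A$ and $B$, write $A\preceq B$ if $A$ is almost surely a Borel function of $B$. Write $A\simeq B$ if also $B\preceq A$. For linear forms in a standard normal vector, $\ell_0\preceq(\ell_1,\dots,\ell_r)$ holds if and only if $\ell_0$ lies in the span of the others.

**Lemma 1.** *Let $R$ and $P$ be independent. If $a(R,P)\preceq b(R,P)$, then $a(R,p)\preceq b(R,p)$ for almost every $p$. In particular, if $A\preceq(B,P)$ and $P$ is independent of $(A,B)$, then $A\preceq B$.*

*Proof.* Apply Fubini's theorem to an almost sure identity $a(R,P)=h(b(R,P))$. □

### 2.3 Analytic Sets

A *semialgebraic condition* is a Boolean combination of polynomial inequalities with rational coefficients.

**Definition 2.** A set $A\subseteq\mathbb R^d$ is *effectively analytic*, or $\Sigma^1_1$, if

$$A=\{t:\theta(t,\alpha)\text{ holds for some }\alpha:\mathbb N\to\mathbb N\}$$

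for an arithmetical formula $\theta$. This means that the quantifiers of $\theta$ range over $\mathbb N$, and that its atomic formulas are rational polynomial inequalities in $t$ and in terms built from number variables, $0,1,+,\cdot$ and $\alpha$.

We use two standard facts [18, 22].

* There is a $\Sigma^1_1$ subset of $\mathbb R^d\times\mathbb R$ whose sections over the last coordinate are exactly the *analytic* subsets of $\mathbb R^d$, that is, the projections of Borel sets. For $d\ge1$, some analytic sets are not Borel.
* There is a $\Sigma^1_1$-*complete* subset of $\mathbb N$: it is $\Sigma^1_1$, and every $\Sigma^1_1$ subset of $\mathbb N$ is many-one reducible to it. Such a set is not arithmetical.

**Lemma 3.** *If $A\subseteq\mathbb R^d$ is $\Sigma^1_1$, there are $k\ge2$ and a semialgebraic condition $\psi$ such that $t\in A$ if and only if some $F:\mathbb N\to\mathbb N$ satisfies*

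$$\psi\big(t,n_1,\dots,n_k,F(n_1),\dots,F(n_k)\big)\quad\text{for all }n_1,\dots,n_k\in\mathbb N.\tag{3}$$

*Proof.* Put $\theta$ in prenex form, and replace its existential quantifiers by Skolem functions. Code $\alpha$ and these functions into one unary function $F$, by iterating the injective pairing $(a,b)\mapsto(a+b)^2+a$. Now work outwards from the innermost terms. If $F(\tau)$ occurs and $\tau$ is not a variable, replace it by $F(n)$ for a new universally quantified variable $n$, and add the premise $n=\tau$. Add a dummy variable if necessary. □

## 3 GRAPHS WHOSE GAUSSIAN MARGINS ARE LINEAR

Besides (1), we need two facts about the kernel obtained by fixing the complement of a reachable set $S$.

First, suppose that the observed law of a realization has a positive density. Then, for almost every $x_{V\setminus S}$, the kernel is the law of $X_S$ when the equations for $V\setminus S$ are replaced by the constants $x_{V\setminus S}$ [21]. This needs no assumption on the hidden state spaces. It rests on a d-separation: given its observed non-descendants, a fixable vertex is independent of the hidden parents of its strict descendants.

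Second, if the observed law is the SEM (2), then the kernel is given by the linear equations for $S$, with the same coefficients and with error covariance $\Omega_{SS}$ [24, Lemma 33].

**Theorem 4.** *Let $\mathcal G$ be a maximal arid graph in which $\{a,b\}$ is reachable whenever $a\leftrightarrow b$. Then $\mathcal M(\mathcal G)$ consists of those matrices (2) in $\mathcal P_{\rm sem}(\mathcal G)$ for which*

$$\Omega=\sum_{\kappa\in\mathcal K}\Omega_\kappa,$$

*with each $\Omega_\kappa$ positive semidefinite and supported on $\kappa\times\kappa$. Every element of $\mathcal M(\mathcal G)$ has a linear Gaussian realization.*

*Proof.* Given the decomposition, take independent $U_\kappa\sim N(0,\Omega_\kappa)$, and use their sum as the error vector of the SEM.

Conversely, take a realization of $\Sigma\in\mathcal M(\mathcal G)$. By (1), $\Sigma$ has the form (2). Choose $x\in\mathbb R^V$ outside the finitely many exceptional null sets in the first fact, and put

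$$e_v=f_v\big(x_{\mathrm{pa}(v)},(U_\kappa:v\in\kappa)\big)-\sum_w b_{wv}x_w.$$

The two facts with $S=\{v\}$ give $e_v\sim N(0,\omega_{vv})$. If $a\leftrightarrow b$, then neither vertex is a parent of the other, so $S=\{a,b\}$ gives $\mathrm{Cov}(e_a,e_b)=\omega_{ab}$. Any other pair shares no hidden variable, and has covariance $0=\omega_{ab}$. Hence $\mathrm{Cov}(e)=\Omega$.

As in [13], reveal the $U_\kappa$ one at a time, and write $e$ as a sum of martingale differences. These are uncorrelated, and the difference for $U_\kappa$ vanishes in the coordinates outside $\kappa$. Their covariance matrices are the required $\Omega_\kappa$. □

The theorem applies, for instance, to the Verma graph $a\to b\to c\to d$, $b\leftrightarrow d$. For the graphs it covers, $B$ and $\Omega$ are identified from $\Sigma$ [2], so the constraints beyond the nested model amount to one semidefinite feasibility problem.

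## 4 DEPENDENCE SYSTEMS

We now turn to general graphs. This section shows that a positive definite Gaussian law can impose exact functional dependences on hidden variables.

**Definition 5.** A *dependence system* with parameter $t\in\mathbb R^d$ consists of

* a standard normal vector $Z=(Z_1,\dots,Z_n)$;
* finitely many *unknowns*, at least one of which is designated a *source*;
* finitely many *rules* $\tau_0\preceq(\tau_1,\dots,\tau_r)$, with $r\ge1$ and $\tau_0\notin\{\tau_1,\dots,\tau_r\}$.

Each *term* $\tau_j$ is either an unknown or a linear form in $Z$ with coefficients in $\mathbb Q[t]$. A *solution at $t$* assigns to each unknown a Borel function of $Z$, with values in a standard Borel space, so that the sources are mutually independent, $Z$ is a function of the sources, and every rule holds.

A rule with a tuple on the left abbreviates the rules for those components that do not appear on the right. The relation $\simeq$ abbreviates two such rules. We always include the rule that $Z$ is a function of the sources, and we discard unknowns that appear in no rule.

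### 4.1 The Graph And The Covariance Matrix

Fix a dependence system. The *core* vertices of $\mathcal G$ are a hub $H$, the coordinates $Z_j$, and two vertices $K_\tau,C_\tau$ for each term $\tau$. For all $j$ and $\tau$, include the edges

$$H\to Z_j,\qquad H\leftrightarrow Z_j,\qquad Z_j\to C_\tau,\qquad K_\tau\leftrightarrow C_\tau.$$

We use the same symbol for a vertex and its variable. Informally, $C_\tau$ is a masked copy of $\tau$, and $K_\tau$ distributes the mask.

There are three types of *check*. Each check $c$ has a target term, a set of terms that it uses, and a linear function $L_c$ of the core variables.

| Type | One for each | Target | Terms used | $L_c$ |
|---|---|---|---|---|
| (a) | linear form $\ell$ | $\ell$ | $\ell$ | $C_\ell-\ell(Z)$ |
| (b) | source $W$ | $W$ | $W$ | $C_W$ |
| (c) | rule $\tau_0\preceq(\tau_1,\dots,\tau_r)$ | $\tau_0$ | $\tau_0,\dots,\tau_r$ | $C_{\tau_0}$ |

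For each check add four vertices, forming a bidirected cycle

$$T_{c,0}\leftrightarrow T_{c,1}\leftrightarrow T_{c,2}\leftrightarrow T_{c,3}\leftrightarrow T_{c,0}.$$

Attach the cycle to the core as follows.

* Add $K_\tau\to T_{c,0}$ and $K_\tau\leftrightarrow T_{c,0}$ for every term $\tau$ used by $c$.
* In type (b), also add $H\leftrightarrow T_{c,0}$.
* In type (c), also add $C_{\tau_j}\to T_{c,0}$ for $1\le j\le r$.

This completes $\mathcal G$. It is acyclic. Its bidirected part is bipartite, with the vertices $H,K_\tau,T_{c,1},T_{c,3}$ on one side, and has no isolated vertices. A realization therefore has one hidden variable on each bidirected edge.

Let all $H,Z_j,K_\tau,\Pi_\tau,N_{c,j}$ be independent standard normal variables. Define $\Sigma(t)$ to be the covariance matrix of the observed variables under the equations

$$\begin{aligned}
C_\ell&=\ell(Z)+\Pi_\ell, & C_W&=\Pi_W,\\
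T_{c,0}&=L_c+N_{c,0}+N_{c,1}, & T_{c,1}&=N_{c,1}+N_{c,2},\\
T_{c,2}&=N_{c,2}+N_{c,3}, & T_{c,3}&=N_{c,3}-N_{c,0}.
\end{aligned}\tag{4}$$

Here $\ell$ ranges over linear forms and $W$ over unknowns. The entries of $\Sigma(t)$ lie in $\mathbb Q[t]$.

**Proposition 6.** *For every $t$, the matrix $\Sigma(t)$ is positive definite and lies in $\mathcal P_{\rm sem}(\mathcal G^\dagger)$.*

*Proof.* Because of the minus sign, the four combinations of the $N_{c,j}$ in (4) are linearly independent. The map from the independent normal variables to the observed variables is thus block triangular with invertible diagonal blocks. So $\Sigma(t)$ is positive definite.

Each $T_{c,0}$ forms a bidirected-connected set together with its parents. Its parents therefore lie in every reachable set containing it, since the first parent to be removed would not be fixable. In particular, $Z_j\to T_{c,0}$ is an edge of $\mathcal G^\dagger$ when $c$ has type (c).

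If $c$ has target $\tau$, then $L_c=\Pi_\tau$, except that $L_c=\tau(Z)+\Pi_\tau$ when $c$ has type (c) and $\tau$ is a linear form. So (4) is a linear SEM on the directed edges of $\mathcal G^\dagger$.

The errors of two vertices $a,b$ are correlated only if the vertices are adjacent on a cycle, or both lie in $\{C_\tau\}\cup\{T_{c,0}:c\text{ has target }\tau\}$ for some $\tau$. In both cases neither is an ancestor of the other. In both cases they are joined by a bidirected path within $\langle\{a,b\}\rangle$, namely the cycle edge or the path through $K_\tau$. Every district of $\mathcal G_{\langle\{a,b\}\rangle}$ contains $a$ or $b$, since otherwise its topologically last vertex could be removed. Hence there is only one district, and $a\leftrightarrow b$ in $\mathcal G^\dagger$. □

### 4.2 The Checks Are Exact

In a realization on $\mathcal G$, let $P_\tau$ be the tuple of hidden variables on the edges at $K_\tau$, and let $P=(P_\tau)_\tau$. For a source $W$, let $U_W$ be the hidden variable on the edge joining $H$ to the type (b) check for $W$.

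**Lemma 7.** *Every realization of $N(0,\Sigma(t))$ on $\mathcal G$ satisfies*

* *$C_\ell-\ell(Z)\preceq P$, for each linear form $\ell$;*
* *$C_W\preceq(U_W,P)$, for each source $W$;*
* *$C_{\tau_0}\preceq(C_{\tau_1},\dots,C_{\tau_r},P)$, for each rule.*

*Proof.* Fix a check and drop the index $c$. Let $E_j$ be the hidden variable on $T_{j-1}\leftrightarrow T_j$, with indices modulo four. Let $\mathcal F$ be the $\sigma$-field generated by the hidden variables on edges at core vertices. All core variables are $\mathcal F$-measurable, and so is $L$. Norms below are in $L^2$.

The variables $T_{j-1}$ and $T_j$ are independent given $E_j$, and have covariance $\pm1$. Hence

$$2\le\|\mathbb E[T_{j-1}\mid E_j]\|^2+\|\mathbb E[T_j\mid E_j]\|^2.$$

Put $\gamma_j=\|\mathbb E[T_j\mid E_j]\|^2+\|\mathbb E[T_j\mid E_{j+1}]\|^2$. Summing over $j$ gives $\gamma_0+\gamma_1+\gamma_2+\gamma_3\ge8$.

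Centered functions of independent variables are orthogonal. Bessel's inequality therefore gives $\gamma_j\le\|T_j\|^2=2$ for $j=1,2,3$, so $\gamma_0\ge2$. Since $\mathcal F,E_0,E_1$ are independent, it also gives

$$\|\mathbb E[T_0\mid\mathcal F]\|^2\le\|T_0\|^2-\gamma_0\le\|L\|^2.$$

On the other hand, $\mathbb E\big[L\,\mathbb E[T_0\mid\mathcal F]\big]=\mathbb E[LT_0]=\|L\|^2$. Expanding $\|\mathbb E[T_0\mid\mathcal F]-L\|^2$ now shows that $\mathbb E[T_0\mid\mathcal F]=L$.

This conditional expectation is obtained by integrating $E_0$ and $E_1$ out of the equation for $T_0$. So $L$ is a function of the other arguments of that equation. Since each $K_\tau$ is a function of $P_\tau$, the three claims follow. □

### 4.3 Solutions Correspond To Realizations

**Theorem 8.** *The dependence system has a solution at $t$ if and only if $\Sigma(t)\in\mathcal M(\mathcal G)$.*

*Proof.* Suppose first that $\Sigma(t)$ has a realization. The vector $Z$ and the variables $U_W$ are functions of the hidden variables at $H$, which are independent of $P$. Also $C_\tau=g_\tau(Z,P_\tau)$ for some Borel $g_\tau$.

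By Lemma 1, we can fix a value $p$ of $P$ at which all the relations in Lemma 7 persist. Put $\tau^*=g_\tau(Z,p_\tau)$. The first relation makes $\ell^*-\ell(Z)$ constant, so $\ell^*\simeq\ell(Z)$. The second gives $W^*\preceq U_W$ for each source, so the sources are mutually independent. The third gives every rule. Thus the $W^*$ form a solution.

Conversely, take a solution, and encode each unknown as a variable in $[0,1)$. Write $\oplus$ for addition modulo one, and $\Phi$ for the standard normal distribution function.

We first describe how a vertex sends a message $m\in[0,1)$ to $q$ children, when it shares a hidden variable with each. Take these hidden variables $R_1,\dots,R_q$ to be independent and uniform. Fix a measure isomorphism $\iota$ from the uniform law on $[0,1)^q$ to $N(0,1)$, and let the vertex take the value

$$\iota(m\oplus R_1,\dots,m\oplus R_q).$$

Each child recovers $m$ from this value and its own $R_i$. The value is standard normal whatever the message.

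Now take $U_W=W$ for each source. The hub computes $Z$ from these variables and sends it to the vertices $Z_j$, each of which outputs its coordinate. Put an independent standard normal $Q_\tau$ on $K_\tau\leftrightarrow C_\tau$, and let $K_\tau$ send $Q_\tau$ to its children. Define

$$C_\ell=\ell(Z)+Q_\ell,\qquad C_W=\Phi^{-1}\big(W\oplus\Phi(Q_W)\big).$$

The second equation is permitted because $W$ is a function of $Z$. Given $Z$, the variables $H$, $K_\tau$, $C_\ell-\ell(Z)$ and $C_W$ are independent and standard normal. So the core has the law prescribed by (4).

For each term, $(C_\tau,Q_\tau)\simeq(\tau,Q_\tau)$. Hence every $T_{c,0}$ can compute $L_c$. In type (a) it equals $Q_\ell$. In type (b) it is a function of $(U_W,Q_W)$. In type (c) the vertex recovers $\tau_1,\dots,\tau_r$, computes $\tau_0$ by the rule, and applies the mask $Q_{\tau_0}$. Placing $N_{c,j}$ on $T_{c,j-1}\leftrightarrow T_{c,j}$ and using (4) completes the realization. □

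## 5 ARITHMETIC WITH HIDDEN ROTATIONS

The systems we use have a common form. Some coordinates of $Z$ are *seeds*, collected in $\Xi=(\xi_a,\eta_a:1\le a\le k)$. For each $a$ there are sources $I_a,J_a$, with the rules

$$I_a\simeq\eta_a,\qquad (I_a,J_a)\simeq(\eta_a,\xi_a).\tag{5}$$

All other coordinates and unknowns belong to *registers*, which we define next.

### 5.1 Registers

A register has a *control* $D$, which is a possibly empty tuple of seeds and sources $J_a$. By (5), $D\preceq\Xi$.

It has four coordinates of $Z$ to itself, forming $Y=(Y_1,Y_2)$ and $\tilde Y=(\tilde Y_1,\tilde Y_2)$. Put $Y'=(3Y+4\tilde Y)/5$. This is a standard normal pair with $\mathrm{Cov}(Y,Y')=\rho I$, where $\rho=3/5$.

The register also has unknowns $W=(W_1,W_2)$ and $W'=(W_1',W_2')$, two sources $S_1,S_2$, and the rules

$$(W_1,W_1')\preceq S_1,\qquad (W_2,W_2')\preceq S_2,\tag{6}$$

$$(D,Y)\simeq(D,W),\qquad (D,Y')\simeq(D,W'),\tag{7}$$

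$$Y_2\preceq(D,Y_1,W_1),\qquad Y_1\preceq(D,Y_2,W_2).\tag{8}$$

For $s\in\mathbb R$, define the orthogonal matrix

$$R(s)=\frac1{\sqrt{1+s^2}}\begin{pmatrix}-s&1\\1&s\end{pmatrix}.$$

**Lemma 9.** *In every solution, each register has a real variable $s\preceq D$ and an orthogonal matrix $O(D)$ such that $W_i\simeq(O(D)Y)_i$ for $i=1,2$. The matrix $O(D)$ equals $R(s)$ up to the signs of its rows. In particular,*

$$(D,W_1)\simeq(D,\,Y_2-sY_1).\tag{9}$$

We call $s$ the *value* of the register.

*Proof.* The control $D$ is independent of $(Y,Y')$. By (5), (6) and the independence of the sources, $D$, $(W_1,W_1')$ and $(W_2,W_2')$ are mutually independent.

By (7), write $Y=h(D,W)$ and $Y'=h'(D,W')$. For almost every value $\delta$ of $D$, the pair $(h(\delta,W),h'(\delta,W'))$ then has the law of $(Y,Y')$. By Lemma 1, we also have $h(\delta,W)\simeq W$ and $h'(\delta,W')\simeq W'$.

On the space $L_0^2(W)$ of centered square integrable functions of $W$, consider the operator

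$$\Gamma\varphi=\mathbb E\big[\,\mathbb E[\varphi\mid W']\mid W\big].$$

By Mehler's formula [15], $\Gamma$ multiplies each Hermite polynomial of total degree $j$ in $h(\delta,W)$ by $\rho^{2j}$. So $\|\Gamma\|=\rho^2$, and the two coordinates of $h(\delta,W)$ form an orthonormal basis of the eigenspace $\mathcal E$ for $\rho^2$. *This space does not depend on $\delta$*, because $\Gamma$ does not.

Put $\mathcal L_i=L_0^2(W_i)$. Independence gives

$$L_0^2(W)=\mathcal L_1\oplus\mathcal L_2\oplus(\mathcal L_1\otimes\mathcal L_2).$$

The operator $\Gamma$ preserves each summand. On the third it is the tensor product of its restrictions to the first two, so its norm there is at most $\rho^4<\rho^2$. Consequently

$$\mathcal E=(\mathcal E\cap\mathcal L_1)\oplus(\mathcal E\cap\mathcal L_2).$$

The functions in $\mathcal E$ determine $W$. If $\mathcal E\subseteq\mathcal L_1$, then $W_2$ is a function of the independent variable $W_1$, and so is constant. Then (8) gives $Y_1\preceq(D,Y_2)$, which is false. The case $\mathcal E\subseteq\mathcal L_2$ is excluded in the same way.

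Thus $\mathcal E$ has an orthonormal basis $g=(g_1,g_2)$ with $g_i\in\mathcal L_i$. We have $W_1\preceq(g_1,g_2)$, and $g_2$ is independent of $(W_1,g_1)$. Lemma 1 gives $W_1\simeq g_1$. Likewise $W_2\simeq g_2$.

The change of basis $O(\delta)=\mathbb E[g\,h(\delta,W)^T]$ is Borel in $\delta$. For almost every $\delta$ it is orthogonal and satisfies $g=O(\delta)h(\delta,W)$. Hence $g=O(D)Y$. The first rule in (8) and Lemma 1 force $O_{12}(D)\ne0$ almost surely. Take $s=-O_{11}(D)/O_{12}(D)$. □

**Lemma 10.** *Suppose that mutually independent $I_a,J_a$ satisfy (5). For each register choose any real variable $s\preceq D$, and set*

$$W=R(s)Y,\qquad W'=R(s)Y',\qquad S_i=(W_i,W_i').$$

*This is a solution of (5)–(8) in which the registers have the chosen values.*

*Proof.* Given $\Xi$, the coordinates of $R(s)Y$ and $R(s)\tilde Y$, over all registers, are independent and standard normal. So the $S_i$ of all registers are mutually independent, and are jointly independent of $\Xi$. The sources determine $\Xi$, then the values, and then all of $Z$. Rules (6)–(8) follow from the form of $R(s)$. □

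### 5.2 Polynomial Conditions

Superscripts now index distinct registers, and $s_j$ is the value of register $j$.

**Lemma 11.** *Consider a solution of (5)–(8), and let $c_0,\dots,c_r\in\mathbb Q[t]$. The rule*

$$\sum_{j=1}^r c_jY_2^j-c_0Y_1^1\ \preceq\ \big(\Xi,\ W_1^1,\dots,W_1^r,\ Y_1^2-Y_1^1,\dots,Y_1^r-Y_1^1\big)$$

*holds if and only if $\sum_{j=1}^r c_js_j=c_0$ almost surely. The rule*

$$Y_2^2-Y_2^3\ \preceq\ \big(\Xi,\ W_1^1,W_1^2,W_1^3,\ Y_1^2-Y_2^1,\ Y_1^3-Y_1^1\big)$$

*holds if and only if $s_1s_2=s_3$ almost surely.*

*Proof.* By (9), we may replace each $W_1^j$ by $Y_2^j-s_jY_1^j$. Given $\Xi$, the remaining entries on the right are linearly independent forms in the $Y^j$, with a one dimensional common kernel.

For the first rule, this kernel is spanned by the vector with $Y^j=(1,s_j)$ for all $j$. For the second, it is spanned by the vector with

$$Y^1=(1,s_1),\qquad Y^2=(s_1,s_1s_2),\qquad Y^3=(1,s_3).$$

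On these vectors, the left sides take the values $\sum_jc_js_j-c_0$ and $s_1s_2-s_3$. The left side lies in the span of the forms on the right exactly when its value is zero. Necessity follows from Lemma 1. For sufficiency, the coefficients of the linear combination are Borel functions of $\Xi$. □

**Corollary 12.** *Let $\chi$ be a semialgebraic condition on $t$ and the values of some registers. One can add registers and rules so that every solution satisfies $\chi$ almost surely, and so that any choice of values in Lemma 10 satisfying $\chi$ almost surely extends to the new registers and obeys the new rules.*

*Proof.* Write $\chi$ using conjunction, disjunction, and atoms $q\ge0$ and $q>0$. These atoms are equivalent to the solvability of $q=y^2$ and $qy^2=1$ respectively, each in a new variable $y$. Combine equations by sums of squares for conjunction, and by products for disjunction. Then $\chi$ is equivalent to the solvability of one polynomial equation, and the witnesses can be chosen as Borel functions of the given values.

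Add registers with control $\Xi$ for the witnesses, and for the intermediate results in evaluating the polynomial. Where a value is used twice in one operation, first copy it to a new register by a linear equation. Impose each operation, and the final equation, by Lemma 11. □

### 5.3 Forcing A Value To Be Random

The rules so far never force a value to vary. To express a universal quantifier, we need a value with full support.

For a given $a$, add three registers with controls $\eta_a$, $\xi_a$ and $J_a$. Call their values $u_a$, $x_a$ and $v_a$. Add the rule

$$\eta_a\preceq(Y,W_1,W_2),\tag{10}$$

where $Y$ and $W$ belong to the register for $u_a$. Using Corollary 12, impose the condition

$$v_a(1-u_ax_a)=u_a+x_a.\tag{11}$$

**Lemma 13.** *In every solution, $x_a$ has the standard Cauchy distribution. Conversely, (5), (10) and (11) can be satisfied in the construction of Lemma 10.*

*Proof.* Drop the index $a$. By (10) and Lemma 9, $\eta\preceq(Y,O(\eta))$. Lemma 1 then gives $\eta\preceq O(\eta)$, so $O(\eta)$ has no atoms. Each value of $u$ corresponds to at most four matrices $O(\eta)$. Hence $u$ has no atoms either.

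Put $e(s)=(1+is)/(1-is)$, which maps $\mathbb R$ injectively into the unit circle. By (11),

$$(1+iu)(1+ix)=(1-ux)(1+iv).$$

The left side is non-zero. Dividing by complex conjugates gives $e(u)e(x)=e(v)$.

The value $x$ is a function of $\xi$, and $v$ is a function of $J$. Each is therefore independent of $\eta\simeq I$. Conditioning on $\eta$ gives

$$e(u)^j\,\mathbb E[e(x)^j]=\mathbb E[e(v)^j]\quad\text{almost surely, for every }j\in\mathbb Z.$$

For $j\ne0$ the variable $e(u)^j$ is not constant, so $\mathbb E[e(x)^j]=0$. Thus $e(x)$ is uniform on the circle, and $x$ is standard Cauchy.

For the converse, take

$$u=\tan\!\big(\pi\Phi(\eta)-\tfrac\pi2\big),\quad x=\tan\!\big(\pi\Phi(\xi)-\tfrac\pi2\big),\quad I=\eta,\quad J=v=\frac{u+x}{1-ux}.$$

Given $\eta$, the variable $e(v)=e(u)e(x)$ is uniform. So $I$ and $J$ are independent, and (5) and (11) hold. An orthogonal $2\times2$ matrix of determinant $-1$ is determined by its action on one non-zero vector. Hence $Y$ and $W=R(u)Y$ determine $R(u)$, and therefore $u$ and $\eta$. This is (10). □

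## 6 GAUSSIAN MARGINS REPRESENT ALL ANALYTIC SETS

We begin with the upper bound.

**Proposition 14.** *For every ADMG $\mathcal G$, the set $\mathcal M(\mathcal G)$ is $\Sigma^1_1$.*

*Proof.* We may take $U=(U_\kappa)$ uniform on $[0,1]^{\mathcal K}$. Any square integrable function $X$ of $U$ is the limit of a sequence of polynomial maps $X^{(j)}$ with rational coefficients, such that $\|X^{(j+1)}-X^{(j)}\|_2\le2^{-j}$. Such a sequence is coded by a function $\alpha:\mathbb N\to\mathbb N$.

The limit is a realization of $N(0,\Sigma)$ if and only if the following hold.

(i) For every rational vector $q$, $\ \mathbb E\exp(iq^TX)=\exp(-q^T\Sigma q/2)$.

(ii) For every vertex $v$ and rational $\varepsilon>0$, some rational polynomial $h$ satisfies

$$\mathbb E\min\big\{1,\ |X_v-h(X_{\mathrm{pa}(v)},(U_\kappa:v\in\kappa))|\big\}<\varepsilon.$$

Indeed, (i) specifies the law of $X$. Condition (ii) says that $X_v$ is a function of the permitted arguments. This is because polynomials are dense for convergence in probability, by the theorems of Lusin and Weierstrass, and because limits in probability preserve measurability.

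Each expectation above is the limit of the corresponding expectations for $X^{(j)}$, which are computable from $\alpha$. So these conditions, the bound on successive differences, and positive definiteness are all arithmetical in $(\Sigma,\alpha)$. □

**Theorem 15.** *For $A\subseteq\mathbb R^d$, the following are equivalent.*

*(i) The set $A$ is $\Sigma^1_1$.*

*(ii) There are an ADMG $\mathcal G$ and a matrix $\Sigma(t)$ with entries in $\mathbb Q[t]$ such that*

$$A=\{t\in\mathbb R^d:\Sigma(t)\in\mathcal M(\mathcal G)\}.$$

*In (ii), the bidirected part of $\mathcal G$ can be taken bipartite, with $\Sigma(t)$ positive definite and in $\mathcal P_{\rm sem}(\mathcal G^\dagger)$ for every $t$.*

*Proof.* Proposition 14 shows that (ii) implies (i). For the converse, by Theorem 8 and Proposition 6, it is enough to find a dependence system that is solvable exactly on $A$.

Take $k\ge2$ and $\psi$ from Lemma 3. For each $a\le k$, include the construction of Section 5.3, and write $y_a=x_a^2$. Add two more registers with control $\xi_a$, and call their values $n_a$ and $m_a$. Using Corollary 12, impose the following conditions for all $a\ne b$.

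1. If $y_a<1$, then $n_a=0$.
2. If $n_b+1<y_a<n_b+2$, then $n_a=n_b+1$.
3. We have $m_a\ge0$, and $m_a$ does not lie strictly between $n_b$ and $n_b+1$.
4. If $n_a=n_b$, then $m_a=m_b$.
5. The condition $\psi(t,n_1,\dots,n_k,m_1,\dots,m_k)$ holds.

Suppose that $t\in A$, and let $F$ satisfy (3). Choose $u_a,x_a,v_a$ as in the converse part of Lemma 13, and set $n_a=\lfloor y_a\rfloor$ and $m_a=F(n_a)$. All five conditions hold. Lemma 10 and Corollary 12 give a solution.

Conversely, take a solution at $t$. The triple $(y_a,n_a,m_a)$ is a function of $\xi_a$, so the $k$ triples are independent. By Lemma 13, each $y_a$ has a positive density on $(0,\infty)$.

We claim that $n_a=j$ almost surely on the event $\{j<y_a<j+1\}$, for all $a$ and all $j\in\mathbb N$. For $j=0$ this is condition 1. Suppose that it holds for $j$, and choose $b\ne a$. The event $\{n_b=j\}$ has positive probability and is independent of $(y_a,n_a)$. Condition 2 therefore gives the claim for $j+1$. Hence $n_a=\lfloor y_a\rfloor$, and $n_a$ takes every value in $\mathbb N$ with positive probability.

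Condition 3 and independence give $\Pr(j<m_a<j+1)\Pr(n_b=j)=0$ for every $j\in\mathbb N$. So $m_a\in\mathbb N$ almost surely.

Given $n_a=n_b=j$, the variables $m_a$ and $m_b$ are independent, and they are equal by condition 4. They are therefore the same constant. This holds for every pair $a\ne b$, so there is a single function $F:\mathbb N\to\mathbb N$ with $m_a=F(n_a)$ for all $a$.

Finally, $(n_1,\dots,n_k)$ takes every value in $\mathbb N^k$ with positive probability. Condition 5 now gives (3), so $t\in A$. □

**Corollary 16.** *For each $d\ge1$ there are an ADMG $\mathcal G$ and a polynomial map $\Sigma:\mathbb R^{d}\times\mathbb R\to\mathcal P_{\rm sem}(\mathcal G^\dagger)$ such that the slices*

$$\{t\in\mathbb R^d:\Sigma(t,r)\in\mathcal M(\mathcal G)\},\qquad r\in\mathbb R,$$

*are exactly the analytic subsets of $\mathbb R^d$. For this graph, $\mathcal M(\mathcal G)$ is not Borel. Neither is the set of all its margins on $\mathbb R^V$, in the weak or the total variation topology.*

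*Proof.* Apply Theorem 15 to the universal set of Section 2.3. Some slice is not Borel. It is a continuous preimage of $\mathcal M(\mathcal G)$, and also of the set of all margins in either topology. □

**Corollary 17.** *Let $\mathcal G$ be as in Corollary 16. For each $n$, let $\beta_n(\Sigma)$ be the rejection probability of some test based on $n$ independent observations from $N(0,\Sigma)$. Then either $\beta_n(\Sigma)\to1$ for some $\Sigma\in\mathcal M(\mathcal G)$, or $\beta_n(\Sigma)\not\to1$ for some $\Sigma\in\mathcal P_{\rm sem}(\mathcal G^\dagger)\setminus\mathcal M(\mathcal G)$.*

*Proof.* Each $\beta_n$ is continuous, so the set of $(t,r)$ with $\beta_n(\Sigma(t,r))\not\to1$ is Borel. If both alternatives failed, every slice in Corollary 16 would be a section of this set. □

**Corollary 18.** *There is a fixed ADMG $\mathcal G$ for which the set of rational matrices in $\mathcal M(\mathcal G)$ is $\Sigma^1_1$-complete. In particular, no computable sequence of decidable necessary conditions refutes every rational matrix outside $\mathcal M(\mathcal G)$.*

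*Proof.* Apply Theorem 15 to a $\Sigma^1_1$-complete set $A\subseteq\mathbb N$. The map $n\mapsto\Sigma(n)$ is a many-one reduction, and Proposition 14 gives the upper bound. A sequence of conditions as described would make the complement of $A$ recursively enumerable. □

## 7 EXAMPLE

We give the conditions for a graph that forces a parameter to be rational. Take $k=2$, include the construction of Section 5.3 for $a=1,2$, and impose conditions 1 and 2 from the proof of Theorem 15. In every solution, $n_1$ is then a random natural number with full support.

Add two registers with empty control. Their values $p$ and $q$ are constants. Impose the conditions

$$|p|\notin(n_1,n_1+1),\qquad |q|\notin(n_1,n_1+1),\qquad q\ne0,\qquad qt=p.$$

The first two hold almost surely exactly when $p$ and $q$ are integers. The resulting graph and covariance matrices therefore satisfy

$$\Sigma(t)\in\mathcal M(\mathcal G)\iff t\in\mathbb Q.$$

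Here $\Sigma(t)$ is a polynomial curve of positive definite matrices inside the Gaussian nested model. By (4), moving along it changes only some path coefficients of a linear SEM on $\mathcal G^\dagger$. Yet the compatible and the incompatible values of $t$ are both dense.

## 8 DISCUSSION

We have characterized the slices of Gaussian margins of hidden variable DAGs. Two main features of the finite theory, a semialgebraic description and a complete hierarchy of refutations, do not extend to exact membership for continuous variables. They already fail for non-degenerate Gaussians, with hidden variables that have two children each. This gives a reason to work with the nested model beyond convenience: for some graphs, any model defined by countably many Borel constraints must differ from the marginal model.

The construction has limitations. Its graphs are large and are not arid, and its mechanisms are Borel rather than smooth. Its covariance matrices attain equality in the bounds of Lemma 7, so it does not describe the closure of $\mathcal M(\mathcal G)$, or its interior within the nested model.

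We also do not know whether the reachability hypothesis in Theorem 4 can be dropped. If it can, then maximal arid projection would always replace the marginal model by one whose Gaussian part has a semidefinite description.

## References

[1] T. Boege. *The Gaussian Conditional Independence Inference Problem*. PhD thesis, Otto-von-Guericke-Universität Magdeburg, 2022.

[2] M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39(2), 2011.

[3] M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications*, 31(5), 2010.

[4] H. B. Enderton. Finite partially-ordered quantifiers. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 16, 1970.

[5] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43(3), 2016. arXiv:1408.1809.

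[6] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

[7] R. J. Evans. Dependency in DAG models with hidden variables. In *Uncertainty in Artificial Intelligence*, 2021.

[8] R. J. Evans. Latent-free equivalent mDAGs. *Algebraic Statistics*, 14, 2023. arXiv:2209.06534.

[9] C. J. Fox, A. Käufl, and M. Drton. On the causal interpretation of acyclic mixed graphs under multivariate normality. *Linear Algebra and its Applications*, 473, 2015.

[10] T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 14, 2012.

[11] H. Fu, C. A. Miller, and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087, 2021.

[12] F. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 108(4), 2021.

[13] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross. Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory*, 66(1), 2020.

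[14] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[15] H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika*, 44, 1957.

[16] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023.

[17] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346. Springer, 1988.

[18] Y. N. Moschovakis. *Descriptive Set Theory*. American Mathematical Society, second edition, 2009.

[19] M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference*, 8(1), 2020.

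[20] J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, 1995.

[21] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1), 2023.

[22] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[23] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

[24] I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. In *Uncertainty in Artificial Intelligence*, 2018.

[25] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28(1), 1975.
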